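# Asymptotic convexity without averaging in multistage robust mixed-integer programs with generic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected cost-to-go functions of stochastic mixed-integer programs approach convex functions as the noise grows, because the expectation averages out their oscillations. We show that a worst case can have the same effect. We study multistage robust mixed-integer programs with rational constraint matrices, complete recourse, and right-hand sides that range, stage by stage, over dilated convex bodies $\sigma U$. Call $U$ *round* if its support function is strictly convex on almost every line of each rational direction. Smooth bodies of dimension at least two are round, and polytopes are not. If all uncertainty sets are round, then for almost every cost vector for which the model is bounded, the uniform distance from each worst-case cost-to-go function to a convex polyhedral function vanishes as the sets grow. Roundness is necessary, already for two stages, and the conclusion can fail for rational costs. For ellipsoids of dimension $m\ge2$ and almost every such cost vector, the distance is at most $\sigma^{-(m-1)/(m+1)+o(1)}$ in two-stage models. In multistage models, a stage with $n\ge1$ integer variables contributes at most $\sigma^{-1/(2n-1)+o(1)}$. Neither exponent can be improved.

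**Keywords:** Robust optimization, Mixed-integer programming, Multistage recourse models, Asymptotic convexity, Geometry of numbers

## 1 Introduction

In a multistage robust mixed-integer program (M-RMIP), a decision maker alternates with an adversary who selects parameters from given uncertainty sets [3, 14]. With continuous decisions and right-hand side uncertainty, the worst-case cost-to-go functions are convex, which is the basis of robust dual dynamic programming [6]. Integer decisions destroy this convexity.

In stochastic models, large noise approximately restores it. Building on work on simple integer recourse [10], this was proved for general two-stage models in [16] and for mean-CVaR models in [17]. Lin, Romeijnders and van Beesten [13] extended it to multistage models and to partly deterministic right-hand sides. In all these results, the value function differs from its LP-relaxation by a remainder that is periodic on large regions, and integration against a flat density averages this remainder out.

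In this paper, we ask whether averaging is needed. Robust models are named as a research direction in [13], without a conjecture, and at first sight the prospects are poor. A worst case is determined by a single scenario near the boundary of the uncertainty set, and that scenario inherits the oscillations of the value function.

Our observation is that the boundary of a large smooth set is nearly flat. The adversary can slide a long way along it while losing almost nothing in the LP-relaxation. If the LP dual solution points in an irrational direction, this motion visits almost every phase of the remainder. Whatever the state, the adversary then collects nearly the *supremum* of the remainder. This is a constant, so it does not harm convexity.

Our contributions are as follows. They assume rational constraint matrices and complete recourse in the uncertain constraints.

- We characterize the uncertainty sets that convexify. If all sets are round, then for almost every cost vector for which the model is bounded, all cost-to-go functions are asymptotically convex. The sets may grow at unrelated speeds (Theorem 2). For every set that is not round, some two-stage model stays non-convex for a set of costs of positive measure (Theorem 4).
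- We identify the convex approximation. At each stage it consists of the cuts of an LP-relaxation, each raised by a constant. For a nondegenerate stage problem, we bound the error by a quantity that measures lattice widths of caps of the uncertainty set (Theorem 1).
- For ellipsoids of dimension at least two and almost all costs, we determine the optimal convergence exponents. They are $(m-1)/(m+1)$ for two stages with $m$ uncertain parameters, and $1/(2n-1)$ for multistage models with $n\geq 1$ integer variables per stage (Theorems 3–5).

From [13] we take the backward recursion through polyhedral approximations and the notion of critical variables, which builds on Gomory [7] and Wolsey [19]. The periodicity results of [13] do not suffice here, because our cuts have irrational slopes. Applying the flatness theorem to caps is an idea from the work of Bárány and Larman [2] on integer points in large balls, where the exponent $(m-1)/(m+1)$ also occurs.

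Other related work has a different aim. Finite adaptability [8, 14] restricts the policies of an M-RMIP. For distributionally robust integer recourse, [18] obtains convexity for simple integer recourse by restricting the admissible distributions, and [20] derives convex relaxations. Integer value functions are convex extensible on suitable lattice cosets [5, 12]; see [15] for lattice-based cuts in multistage stochastic models. To our knowledge, no earlier result shows that a worst case over a set of scenarios makes these functions asymptotically convex on their whole domain.

Section 2 introduces the model. Section 3 studies a generic value function, and Section 4 its worst case. Section 5 treats M-RMIPs, Section 6 gives lower bounds, and Section 7 concludes. Two auxiliary results are proved in the appendix.

## 2 Formulation of M-RMIPs

We consider the problem of minimizing $c_1^\top x_1+Q_2(x_1)$ over a first-stage feasible set, where $Q_{T+1}\equiv0$ and, for $t=2,\dots,T$,

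$$Q_t(x_{t-1}):=\sup_{\omega\in\sigma_tU_t}v_t(\omega-T_tx_{t-1}),\qquad v_t(s):=\inf_{x\in X_t}\{c_t^\top x+Q_{t+1}(x):W_tx=(s,h_t)\}.$$

Here $X_t=\mathbb Z_+^{n_t}\times\mathbb R_+^{\bar n_t}$, $U_t\subset\mathbb R^{m_t}$ with $m_t\ge1$, and $\sigma_t>0$. The vector $h_t$ is fixed, so binary variables and other deterministic constraints are allowed.

**Assumption 1.** For $t=2,\dots,T$:

(a) $W_t$ is an integer matrix of full row rank, and $T_t$ is rational. For every $s\in\mathbb R^{m_t}$, some $x\in X_t$ satisfies $W_tx=(s,h_t)$.

(b) $U_t$ is a convex body, that is, a compact convex set with non-empty interior.

We call $c=(c_2,\dots,c_T)$ *admissible* if no $v_t$ takes the value $-\infty$, whatever the $\sigma_t$. Every non-negative $c$ is admissible. "Almost every $c$" refers to Lebesgue measure on all entries of $c$, including the costs of slack variables.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm over the whole space. The support function of a convex body $U\subset\mathbb R^m$ is $H(\lambda):=\max_{\omega\in U}\lambda^\top\omega$. Caps and widths are denoted by

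$$\mathcal C_\lambda(\sigma,\delta):=\{\omega\in\sigma U:\lambda^\top\omega\ge\sigma H(\lambda)-\delta\},\qquad \operatorname{wd}(D,a):=\max_{\omega,\omega'\in D}a^\top(\omega-\omega').$$

**Definition 1.** A convex body $U$ is *round* if, for every non-zero $a\in\mathbb Z^m$, the function $H$ is strictly convex on almost every line parallel to $a$. It has a *rolling ball* if, for some $r>0$, every boundary point of $U$ lies in a ball of radius $r$ contained in $U$.

*Remark 1.* The function $H$ is affine on a segment if and only if one point of $U$ maximizes the linear functions given by both endpoints. In that case, every maximizer for the midpoint does so. Let $S(\lambda)$ be the set of $a$ such that $H$ is affine on $[\lambda-\zeta a,\lambda+\zeta a]$ for some $\zeta>0$. Since normal cones are convex, $S(\lambda)$ is a linear subspace.

For $a\ne0$, the set $\{\lambda:a\in S(\lambda)\}$ meets each line parallel to $a$ in a relatively open set. This intersection is empty exactly when $H$ is strictly convex on the line. By Fubini's theorem, $\{\lambda:a\in S(\lambda)\}$ is therefore null if and only if $H$ is strictly convex on almost every line parallel to $a$.

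If $U$ is smooth, meaning that each boundary point has a unique supporting hyperplane, then $H$ is strictly convex on every line that misses the origin. Hence smooth bodies with $m\ge2$ are round. Bodies with a rolling ball, such as ellipsoids, are smooth. Polytopes, including intervals, are not round.

*Example 1.* Let $T=2$ and $T_2=-I$, and consider the simple integer recourse function

$$v_2(s)=\min\{\lambda^\top y^++\lambda'^\top y^-:\ y^+-y^-=s,\ y^+\in\mathbb Z_+^m,\ y^-\in\mathbb R_+^m\},$$

where $b_i:=\lambda_i+\lambda_i'>0$ for all $i$. For $s\ge0$ we have $v_2(s)=\lambda^\top s+\Psi(s)$ with $\Psi(s):=\sum_ib_i(\lceil s_i\rceil-s_i)$. If $x+\sigma U\subset\mathbb R^m_+$, then

$$Q_2(x)=\sigma H(\lambda)+\lambda^\top x+G(x),\qquad G(x):=\sup_{\omega\in\sigma U}\{\Psi(\omega+x)-(\sigma H(\lambda)-\lambda^\top\omega)\}.\tag{1}$$

The function $G$ is $\mathbb Z^m$-periodic. It is nearly constant when shallow caps are nearly dense modulo $\mathbb Z^m$.

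We first analyze one stage whose next cost-to-go function is convex polyhedral.

**Definition 2.** Let $X=\mathbb Z_+^n\times\mathbb R_+^{\bar n}$ and $F(x):=c^\top x+\max_{j=1,\dots,J}\{a_j^\top x+\beta_j\}$, with arbitrary real coefficients. The *generic value function* and its *worst case* are

$$v(s):=\inf_{x\in X}\{F(x):Wx=(s,h)\},\qquad Q(z):=\sup_{\omega\in\sigma U}v(\omega-z),\qquad s,z\in\mathbb R^m.$$

**Assumption 2.** $W$ is an integer matrix of full row rank, $v$ is real-valued, and $U$ is a convex body.

Assumption 2 is in force throughout Sections 3 and 4. **No constant in these sections depends on $\beta$, $\sigma$, $s$ or $z$.** This uniformity matters because $\beta$ will depend on the sizes of the later uncertainty sets.

## 3 Almost periodic behavior of the value function $v$

In this section, we show that the difference between $v$ and its LP-relaxation is nearly unchanged by a shift of $s$ that moves the LP solution by a nearly integer vector.

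### 3.1 The LP-relaxation

Introduce cut slacks $u\in\mathbb R^J_+$ and put $y=(x,u)$. Then $v(s)$ is the infimum of

$$q^\top y+\beta_1:=(c+a_1)^\top x+u_1+\beta_1$$

over $y\in X\times\mathbb R_+^J$, subject to

$$Wx=(s,h),\qquad (a_j-a_1)^\top x+u_j-u_1=\beta_1-\beta_j\quad(j=2,\dots,J).\tag{2}$$

The matrix $A$ of (2) has full row rank, and neither $A$ nor $q$ depends on $\beta$. Let $v_{\rm LP}$ be the LP-relaxation and put $\psi:=v-v_{\rm LP}$. There is a constant $\Gamma$ such that

$$0\le\psi\le\Gamma.\tag{3}$$

This follows from the proximity argument of [4]. Let $\bar x\ge0$ and $x^0\in X$ both solve $Wx=(s,h)$. Write $\bar x-x^0=\sum_i\mu_ig_i$ with $\mu_i\ge0$, using at most $n+\bar n$ primitive integer circuits $g_i$ of $W$ that are sign-compatible with $\bar x-x^0$. Then $x^0+\sum_i\lfloor\mu_i\rfloor g_i$ is feasible, and its distance to $\bar x$ is bounded in terms of $W$. Since the Lipschitz constant of $F$ does not depend on $\beta$, (3) follows.

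In particular, $v_{\rm LP}$ is finite. Let $k=1,\dots,K$ index the dual feasible bases of $(A,q)$. Write the basic solution of (2) for basis $k$, and its objective value, as

$$y_k(s)=Y_ks+y_k(0),\qquad \ell_k(s)=\lambda_k^\top s+\ell_k(0),\qquad\lambda_k:=Y_k^\top q.$$

Then $v_{\rm LP}=\max_k\ell_k$. Let $Y_k^x$ and $M_k$ consist of the rows of $Y_k$ that belong to $x$ and to the integer variables, respectively. Since $WY^x_ks=(s,0)$, the matrix $Y_k^x$ has rank $m$. None of $Y_k$, $M_k$, $\lambda_k$ depends on $\beta$.

Following [13], we call a variable *non-critical* for basis $k$ if its row of $Y_k$ is non-zero. The other components of $y_k(s)$ are constant in $s$.

**Assumption 3.** For every $k=1,\dots,K$:

(a) all non-basic variables have positive reduced costs;

(b) $H$ is strictly convex on the line $\lambda_k+\mathbb Ra$ for every non-zero row $a$ of $Y_k$.

Part (b) implies $\lambda_k\ne0$, since $H$ is not strictly convex on any line through the origin. In Section 5 we verify Assumption 3 for round sets and almost all costs.

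**Lemma 1.** *Under Assumption 3(a), there is $\mu>0$ such that, for all $k$, all $s$ and all $y\ge0$ satisfying (2),*

$$q^\top y+\beta_1\ge\ell_k(s)+\mu|y-y_k(s)|.\tag{4}$$

*If $v_{\rm LP}(s)=\ell_k(s)$, then $y_k(s)\ge0$, and $v(s)$ is attained at a point within distance $R:=\Gamma/\mu$ of $y_k(s)$.*

*Proof.* The difference $q^\top y+\beta_1-\ell_k(s)$ is the sum of the non-basic variables weighted by their reduced costs. Moreover, $y-y_k(s)$ is a fixed linear function of the non-basic variables. This gives (4). Sublevel sets of the feasible region are therefore compact, so $v(s)$ and $v_{\rm LP}(s)$ are attained. If $v_{\rm LP}(s)=\ell_k(s)$, apply (4) to an optimal LP solution to get $y_k(s)\ge0$. Apply it to an optimal mixed-integer solution, and use (3), to get the last claim. □

### 3.2 Shifting optimal solutions

**Definition 3.** Let $\Pi_k$ be the set of $s$ such that $v_{\rm LP}(s)=\ell_k(s)$ and every non-critical component of $y_k(s)$ is at least $R+1$. Let $V_k$ be the smallest rational subspace of $\mathbb R^n$ that contains the range of $M_k$.

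The function $\psi$ may be discontinuous, and $M_k$ may be irrational. The next lemma handles both issues by making a small correction to the shift.

**Lemma 2.** *Under Assumption 3(a), there is $C_1\ge1$ with the following property. Let $s\in\Pi_k$, $d\in\mathbb R^m$ and $p\in\mathbb Z^n\cap V_k$ satisfy $|p-M_kd|\le\delta\le1/C_1$. Then there is $s'$ with $|s'-s-d|\le C_1\delta$ such that*

$$s'\in\Pi_k\quad\Longrightarrow\quad\psi(s')\ge\psi(s)-C_1\delta.$$

*Proof.* Let $\mathcal L$ be the space of all $g\in\mathbb R^{n+\bar n}$ that are supported on non-critical variables and satisfy $Wg\in\mathbb R^m\times\{0\}$. This space is rational and contains the range of $Y_k^x$. Its projection onto the integer coordinates therefore contains $V_k$. Fix a linear map $E:V_k\to\mathcal L$ that is a right inverse of this projection, and put

$$g:=Y_k^xd+E(p-M_kd).$$

The integer part of $g$ is $p$. Define $d'$ by $Wg=(d',0)$, and put $s':=s+d'$ and $e:=Y_k^xd'-g\in\mathcal L$. Both $|d'-d|$ and $|e|$ are at most a constant times $\delta$. For $C_1$ large enough, $|d'-d|\le C_1\delta$ and $|e|\le1$.

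Suppose that $s'\in\Pi_k$. Let $y'=(x',u')$ be optimal for $s'$, with $|y'-y_k(s')|\le R$. The vector $y''=(x'',u''):=y'-Y_kd'$ satisfies (2) for $s$, and $y''-y_k(s)=y'-y_k(s')$. Its non-critical components are thus at least $1$, and its other components equal those of $y'$. Hence $y''\ge0$, and

$$F(x'')\le q^\top y''+\beta_1=v(s')-\lambda_k^\top d'.$$

The point $x'-g=x''+e$ satisfies the integrality conditions and $W(x'-g)=(s,h)$. It is non-negative, because $e$ is supported on non-critical variables and $|e|\le1$. As $F$ is Lipschitz, $v(s)\le v(s')-\lambda_k^\top d'+C_1\delta$ for $C_1$ large enough. Finally, $v_{\rm LP}(s')-v_{\rm LP}(s)=\lambda_k^\top d'$. □

## 4 Asymptotic convexity of the worst-case value function $Q$

### 4.1 The approximation $\hat Q$

The worst case of the LP-relaxation is $Q_{\rm LP}(z)=\max_kL_k(z)$, where $L_k(z):=\sigma H(\lambda_k)+\ell_k(-z)$. We raise each cut by the supremum of the corresponding remainder.

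**Definition 4.** Let $\gamma_k:=\sup_{s\in\Pi_k}\psi(s)$, with $\gamma_k:=0$ if $\Pi_k=\emptyset$. We define

$$\hat Q(z):=\max_{k=1,\dots,K}\{L_k(z)+\gamma_k\}.$$

This function is convex polyhedral, with slopes $-\lambda_k$. By (3), both $Q$ and $\hat Q$ lie between $Q_{\rm LP}$ and $Q_{\rm LP}+\Gamma$.

### 4.2 Location of the worst cases

Lemma 2 says nothing about $\psi$ outside the sets $\Pi_k$. In stochastic models, this remaining region has small probability [13, 16]. Here we show that the adversary has no reason to enter it.

**Lemma 3.** *Under Assumption 3, there is $\sigma_0$ such that the following holds for $\sigma\ge\sigma_0$. Suppose that $v_{\rm LP}$ and $\ell_k$ agree at some point. If $s\in\sigma U-z$ and $\ell_k(s)\ge Q_{\rm LP}(z)-\Gamma-1$, then $s\in\Pi_k$.*

*Proof.* Let $i$ be a non-critical variable, with row $a$ in $Y_k$. Put $\lambda':=\lambda_k-\mu a$ and $\omega:=s+z$. For $y\ge0$ we have $|y-y_k(\cdot)|\ge-y_{k,i}(\cdot)$. Thus (4) shows that $\ell_k-\mu y_{k,i}$, like $\ell_k$, is an affine minorant of $v_{\rm LP}$. Maximizing both minorants over $\sigma U-z$ gives

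$$Q_{\rm LP}(z)\ge\ell_k(s)+\sigma H(\lambda_k)-\lambda_k^\top\omega,$$
$$Q_{\rm LP}(z)\ge\ell_k(s)-\mu y_{k,i}(s)+\sigma H(\lambda')-\lambda'^\top\omega.$$

Add these inequalities and use $(\lambda_k+\lambda')^\top\omega\le\sigma H(\lambda_k+\lambda')$. This yields

$$\mu y_{k,i}(s)\ge\sigma\big[H(\lambda_k)+H(\lambda')-H(\lambda_k+\lambda')\big]-2(\Gamma+1).$$

The bracket is positive by Assumption 3(b), so $y_{k,i}(s)\ge R+1$ for large $\sigma$. The remaining components of $y_k$ are constant, and they are non-negative by Lemma 1. Thus basis $k$ is optimal at $s$, and $s\in\Pi_k$. □

### 4.3 Uniform error bound

The following quantity takes the place of the total variation in [13, 16]. Here $\Phi=\Phi_n$ is the flatness constant from Appendix A.1.

**Definition 5.** Let $\varepsilon(\sigma)$ be the infimum of all $\delta>0$ such that

$$\delta|\kappa|+\operatorname{wd}\big(\mathcal C_{\lambda_k}(\sigma,\delta),M_k^\top\kappa\big)\ge2\Phi\quad\text{for all }k\text{ and all }\kappa\in\mathbb Z^n\text{ with }M_k^\top\kappa\ne0.\tag{5}$$

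The left-hand side increases with $\delta$, so (5) holds for every $\delta>\varepsilon(\sigma)$. Note that $\varepsilon(\sigma)\le2\Phi$, and that $\varepsilon(\sigma)$ does not depend on $\beta$.

**Theorem 1.** *Under Assumptions 2 and 3, there are constants $C$ and $\sigma_0$, independent of $\beta$, such that*

$$0\le\hat Q(z)-Q(z)\le C\varepsilon(\sigma)\qquad\text{for all }z\in\mathbb R^m\text{ and }\sigma\ge\sigma_0.$$

*Proof.* Let $s\in\sigma U-z$. If $v(s)\le Q_{\rm LP}(z)$, then $v(s)\le\hat Q(z)$. Otherwise, choose $k$ with $v_{\rm LP}(s)=\ell_k(s)$. Then $\ell_k(s)\ge Q_{\rm LP}(z)-\Gamma$, so $s\in\Pi_k$ by Lemma 3. Hence $v(s)\le L_k(z)+\gamma_k\le\hat Q(z)$. This proves the first inequality.

For the second, let $k$ attain the maximum in $\hat Q(z)$. If $\Pi_k=\emptyset$, then $\hat Q(z)\le Q_{\rm LP}(z)\le Q(z)$. So assume $\Pi_k\ne\emptyset$, and note that $L_k(z)\ge Q_{\rm LP}(z)-\Gamma$.

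Let $U$ contain the ball with center $\omega_0$ and radius $r$, and take $\sigma_0\ge2/r$. Let $C_0$ be a constant for which Lemma 6 in Appendix A.1 holds for all the matrices $M_k$. Put

$$C_2:=C_0C_1,\qquad C_3:=1+C_2\max_l|\lambda_l|\operatorname{diam}(U)/r.$$

Let $\delta>\varepsilon(\sigma)$. We show that $\hat Q(z)-Q(z)\le C\delta$. Since $\hat Q-Q\le\Gamma$, we may assume $(C_2+C_3)\delta\le1$.

We first move the cap slightly into the interior. With $\vartheta:=C_2\delta/(r\sigma)\le1/2$, put

$$D:=(1-\vartheta)\,\mathcal C_{\lambda_k}(\sigma,\delta)+\vartheta\sigma\omega_0.$$

Every point within distance $C_2\delta$ of $D$ is a convex combination of a point of the cap and a point of $\sigma U$, with weights $1-\vartheta$ and $\vartheta$. It therefore lies in $\mathcal C_{\lambda_k}(\sigma,C_3\delta)$. Moreover, the widths of $D$ are at least half those of the original cap.

Fix $s\in\Pi_k$. By (5), Lemma 6 applies to $D-z-s$ with $\xi=0$. It gives $d\in D-z-s$ and $p\in\mathbb Z^n\cap V_k$ with $|p-M_kd|\le C_0\delta$. Lemma 2 then gives $s'$ such that $s'+z$ is within $C_2\delta$ of $D$. Hence $s'\in\sigma U-z$ and

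$$\ell_k(s')\ge L_k(z)-C_3\delta\ge Q_{\rm LP}(z)-\Gamma-1.$$

By Lemma 3, $s'\in\Pi_k$. The implication in Lemma 2 now yields

$$Q(z)\ge\ell_k(s')+\psi(s')\ge L_k(z)+\psi(s)-(C_2+C_3)\delta.$$

Take the supremum over $s\in\Pi_k$, and let $\delta\downarrow\varepsilon(\sigma)$. □

We next estimate $\varepsilon(\sigma)$. In the following lemma, $(k,\kappa)$ ranges over the pairs in (5), and an empty supremum is zero.

**Lemma 4.** *(i) If $H$ is strictly convex on $\lambda_k+\mathbb RM_k^\top\kappa$ for all $(k,\kappa)$, then $\varepsilon(\sigma)\to0$ as $\sigma\to\infty$.*

*(ii) If $U$ has a rolling ball and all $\lambda_k$ are non-zero, then there is $C$ such that, for large $\sigma$,*

$$\varepsilon(\sigma)\le C\sup_{k,\kappa}\frac1{|\kappa|+\sigma\operatorname{dist}(M_k^\top\kappa,\mathbb R\lambda_k)^2}.$$

*Proof.* (i) Fix $\delta>0$. Only finitely many $\kappa$ satisfy $\delta|\kappa|<2\Phi$. It thus suffices to show that the width in (5) tends to infinity for fixed $\lambda=\lambda_k$ and $a=M_k^\top\kappa$.

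For $\zeta>0$, let $\bar\omega$ and $\bar\omega_\zeta$ maximize $\lambda^\top\omega$ and $(\lambda+\zeta a)^\top\omega$ over $U$. By strict convexity and Remark 1, $\Delta:=\lambda^\top(\bar\omega-\bar\omega_\zeta)>0$. Optimality of $\bar\omega_\zeta$ gives $a^\top(\bar\omega_\zeta-\bar\omega)\ge\Delta/\zeta$. For $\sigma\ge\delta/\Delta$, the cap contains both $\sigma\bar\omega$ and $\sigma\bar\omega+(\delta/\Delta)(\bar\omega_\zeta-\bar\omega)$. Its width in direction $a$ is then at least $\delta/\zeta$, and $\zeta$ was arbitrary.

(ii) The set $\sigma U$ contains a ball of radius $r\sigma$ that touches the supporting hyperplane with normal $\lambda_k$. For $\delta\le r\sigma|\lambda_k|$, the cap therefore contains a disc orthogonal to $\lambda_k$ of radius $(r\sigma\delta/|\lambda_k|)^{1/2}$. Its width in direction $a$ is at least twice this radius times $\operatorname{dist}(a,\mathbb R\lambda_k)$.

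Let $\delta\le C$ be the claimed bound. For each pair $(k,\kappa)$, either $\delta|\kappa|\ge C/2$ or $\sigma\delta\operatorname{dist}(M_k^\top\kappa,\mathbb R\lambda_k)^2\ge C/2$. In both cases (5) holds if $C$ is large enough. □

*Remark 2.* The bound is also informative for rational costs. Suppose that $J=1$ and $a_1=0$, as in a two-stage model, that $U$ has a rolling ball, and that Assumption 3 holds. The constants $C$ in Theorem 1 and Lemma 4(ii) then depend on $c$ only through an upper bound on $|c|$. Let $\kappa_0$ be a shortest integer vector for which some $M_k^\top\kappa_0$ is a non-zero multiple of $\lambda_k$, if one exists. Then $\limsup_{\sigma\to\infty}\|Q-\hat Q\|_\infty\le C/|\kappa_0|$. The residual error is thus small unless a dual solution is parallel to a short integer vector.

## 5 Asymptotic convexity for M-RMIPs

We now apply Theorem 1 recursively. The slopes of the stage-$(t+1)$ cuts enter the stage-$t$ constraint matrix, so this matrix depends on the later costs. However, it does not depend on $c_t$, which makes $\lambda_k$ generic relative to $Y_k$.

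Let $\mathbb F_t$ be the field generated over $\mathbb Q$ by the entries of $c_t,\dots,c_T$, with $\mathbb F_{T+1}=\mathbb Q$. Let $H_t$ be the support function of $U_t$.

**Lemma 5.** *Let $U_2,\dots,U_T$ be round. Almost every $c$ has the following properties.*

*(a) Its entries are algebraically independent over $\mathbb Q$.*

*(b) For each $t$, let the matrix $Y$ and the vectors $\lambda^0$ and $a\ne0$ have entries in $\mathbb F_{t+1}$, where $Y$ has $m_t$ columns and rank $m_t$. Then $H_t$ is strictly convex on the line $Y^\top c_t+\lambda^0+\mathbb Ra$.*

*(c) For all $n\ge1$, $\theta\in\mathbb F_2^n$ and $\eta>0$, there is $b>0$ such that $|\kappa^\top\theta|\ge b|\kappa|^{-(n-1)-\eta}$ whenever $\kappa\in\mathbb Z^n$ and $\kappa^\top\theta\ne0$.*

*(d) Put $m=m_T$. For every rational $Y$ with $m$ columns and rank $m$, and every $\eta>0$, there is $b>0$ such that $\operatorname{dist}(a,\mathbb RY^\top c_T)\ge b|a|^{-1/(m-1)-\eta}$ for all non-zero $a\in\mathbb Z^m$.*

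*Proof.* See Appendix A.2. □

### 5.1 Simultaneous asymptotic convexity

**Theorem 2.** *Let Assumption 1 hold, and let $U_2,\dots,U_T$ be round. For almost every admissible $c$, there are bounded functions $e_2,\dots,e_T$, with $e_t(\sigma)\to0$ as $\sigma\to\infty$, that have the following property. For all $\sigma_2,\dots,\sigma_T>0$, there are convex polyhedral functions $\hat Q_t$ such that*

$$\|Q_t-\hat Q_t\|_\infty\le\sum_{\tau=t}^Te_\tau(\sigma_\tau),\qquad t=2,\dots,T.$$

*The slopes of $\hat Q_t$ belong to a finite set that does not depend on $\sigma_2,\dots,\sigma_T$.*

*Proof.* Let $c$ be admissible and as in Lemma 5. We use backward induction, starting from $\hat Q_{T+1}=0$. Suppose that $\hat Q_{t+1}(x)=\max_j\{a_j^\top x+\beta_j\}$ satisfies the bound. Suppose also that the $a_j$ have entries in $\mathbb F_{t+1}$ and do not depend on the $\sigma_\tau$.

Replacing $Q_{t+1}$ by $\hat Q_{t+1}$ in $v_t$ gives a generic value function $v$, with worst case $Q$ over $\sigma_tU_t$. Infima and suprema are non-expansive, so

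$$\|v-v_t\|_\infty\le\|Q_{t+1}-\hat Q_{t+1}\|_\infty,\qquad\|Q(T_t\,\cdot)-Q_t\|_\infty\le\|Q_{t+1}-\hat Q_{t+1}\|_\infty.$$

In particular, Assumption 2 holds. The matrix $A$, and hence every $Y_k$, has entries in $\mathbb F_{t+1}$.

We verify Assumption 3(a). The reduced cost of a non-basic variable is $q^\top g$, where $g=(g^x,g^u)\in\ker A$ has entries in $\mathbb F_{t+1}$ and equals $1$ in that variable. We have

$$q^\top g=c_t^\top g^x+a_1^\top g^x+g^u_1.$$

If $g^x\ne0$, this is non-zero by Lemma 5(a). If $g^x=0$, then (2) shows that all entries of $g^u$ are equal, so $q^\top g=1$. The reduced costs of a dual feasible basis are therefore positive.

Next, $\lambda_k=(Y_k^x)^\top c_t+\lambda^0$ for some $\lambda^0$ with entries in $\mathbb F_{t+1}$, and $Y_k^x$ has rank $m_t$. Lemma 5(b) thus gives both Assumption 3(b) and the hypothesis of Lemma 4(i).

Let $\hat Q_t(x):=\hat Q(T_tx)$. Put $e_t(\sigma):=C\varepsilon(\sigma)$ for $\sigma\ge\sigma_0$, and $e_t(\sigma):=\Gamma$ otherwise. The later dilation factors affect only $\beta$, so they do not affect $e_t$. Theorem 1 gives the bound for stage $t$. The new slopes $-T_t^\top\lambda_k$ have entries in $\mathbb F_t$ and do not depend on the $\sigma_\tau$, which completes the induction. □

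Consequently, a minimizer of $c_1^\top x_1+\hat Q_2(x_1)$ is suboptimal for the M-RMIP by at most $2\sum_te_t(\sigma_t)$. This absolute error tends to zero, whereas the worst-case costs themselves typically grow linearly in the $\sigma_t$.

### 5.2 Rates of convergence

**Theorem 3.** *In Theorem 2, suppose in addition that $U_t$ has a rolling ball. If $n_t=0$, one may take $e_t=0$. Otherwise, for almost every admissible $c$ and every $\eta>0$,*

$$e_t(\sigma)=O\big(\sigma^{-1/(2n_t-1)+\eta}\big).$$

*If $t=T$, then also $e_T(\sigma)=O\big(\sigma^{-(m_T-1)/(m_T+1)+\eta}\big)$.*

*Proof.* If $n_t=0$, then $\psi=0$ and $Q=\hat Q$. Otherwise, suppose that for some $\nu>0$ and $b>0$,

$$\operatorname{dist}(M_k^\top\kappa,\mathbb R\lambda_k)\ge b|\kappa|^{-\nu}\quad\text{whenever }M_k^\top\kappa\ne0.\tag{6}$$

The sum $|\kappa|+\sigma b^2|\kappa|^{-2\nu}$ is at least a constant times $\sigma^{1/(2\nu+1)}$. Lemma 4(ii) then gives $\varepsilon(\sigma)=O(\sigma^{-1/(2\nu+1)})$.

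Let $a=M_k^\top\kappa\ne0$. Since $H_t$ is strictly convex on $\lambda_k+\mathbb Ra$, the vectors $\lambda_k$ and $a$ are linearly independent. Some minor $\lambda_{k,i}a_j-\lambda_{k,j}a_i$ is therefore non-zero, and its absolute value is at most $|\lambda_k|\operatorname{dist}(a,\mathbb R\lambda_k)$. This minor equals $\kappa^\top\theta$ for one of finitely many $\theta\in\mathbb F_2^{n_t}$. By Lemma 5(c), (6) holds for every $\nu>n_t-1$.

For $t=T$, the matrix $M_k$ is rational and $\lambda_k=(Y_k^x)^\top c_T$. A fixed multiple of $a$ is then an integer vector of norm $O(|\kappa|)$. By Lemma 5(d), (6) holds for every $\nu>1/(m_T-1)$. □

## 6 Lower bounds

We show that roundness cannot be dropped, that some costs must be excluded, and that both exponents are optimal. In this section, $x\ge0$ is the first-stage decision, and

$$\operatorname{nc}(Q_2):=\inf_{f\text{ convex}}\ \sup_{x\ge0}|Q_2(x)-f(x)|.$$

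The bounds thus apply to every convex approximation.

### 6.1 Two-stage models

**Theorem 4.** *Consider Example 1 with a convex body $U$.*

*(i) If $U$ is not round, then $\inf_{\sigma>0}\operatorname{nc}(Q_2)>0$ for a set of admissible costs of positive measure.*

*(ii) If $\lambda$ is a non-zero multiple of an integer vector, then $\inf_{\sigma>0}\operatorname{nc}(Q_2)>0$.*

*(iii) If $U$ is the Euclidean unit ball and $m\ge2$, then for every $\lambda\ne0$ there is $b>0$ such that $\operatorname{nc}(Q_2)\ge b\,\sigma^{-(m-1)/(m+1)}$ for all $\sigma\ge1$.*

*Proof.* Put $b_0:=\min_ib_i$ and $\gamma:=\sum_ib_i$. In (1), we have $\sup G=\gamma$ and $\Psi(s)\le\gamma-b_0\operatorname{dist}(s,\mathbb Z^m)$. Suppose that $\delta>0$ and a non-zero $\kappa\in\mathbb Z^m$ satisfy

$$\delta|\kappa|\le1,\qquad\operatorname{wd}(\mathcal C_\lambda(\sigma,\delta),\kappa)\le1/2.\tag{7}$$

Choose $x$ such that $\kappa^\top(\omega+x)\in[1/4,3/4]$ for all $\omega$ in the cap. For these $\omega$, we have $\operatorname{dist}(\omega+x,\mathbb Z^m)\ge1/(4|\kappa|)\ge\delta/4$. Every other $\omega$ loses at least $\delta$ in (1). Hence $G(x)\le\gamma-\min\{1,b_0/4\}\delta$.

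Any point $x'$ is a convex combination of integer translates of $x$. A common integer shift moves all these points into the region where (1) holds. A convex function within distance $e$ of $Q_2$ therefore forces $G(x')-e\le G(x)+e$. We conclude that (7) implies

$$\operatorname{nc}(Q_2)\ge\tfrac12\min\{1,b_0/4\}\,\delta.$$

It remains to find $\kappa$ and $\delta$ in each case.

(i) By Remark 1, there is a non-zero $\kappa\in\mathbb Z^m$ that lies in $S(\lambda)$ for a set of $\lambda$ of positive measure. For such $\lambda$, one point $\bar\omega\in U$ maximizes both $(\lambda\pm\zeta\kappa)^\top\omega$ for some $\zeta>0$. On the cap, this gives $\zeta|\kappa^\top(\sigma\bar\omega-\omega)|\le\lambda^\top(\sigma\bar\omega-\omega)\le\delta$. So (7) holds for all $\sigma$ with $\delta=\min\{\zeta/4,1/|\kappa|\}$. Any $\lambda'>-\lambda$ completes the cost vector.

(ii) If $\kappa$ is parallel to $\lambda$, the width in (7) is at most $\delta|\kappa|/|\lambda|$. Take $\delta=\min\{1,|\lambda|/2\}/|\kappa|$.

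(iii) The cap lies in a cylinder with axis parallel to $\lambda$, height $\delta/|\lambda|$ and radius $(2\sigma\delta/|\lambda|)^{1/2}$. Its width in direction $\kappa$ is at most

$$\delta|\kappa|/|\lambda|+2(2\sigma\delta/|\lambda|)^{1/2}\operatorname{dist}(\kappa,\mathbb R\lambda).$$

Put $N:=\sigma^{(m-1)/(m+1)}$. Apply Minkowski's convex body theorem to a cylinder around $\mathbb R\lambda$ of radius $N^{-1/(m-1)}$ and length a suitable constant times $N$. This gives a non-zero $\kappa\in\mathbb Z^m$ with $|\kappa|=O(N)$ and $\operatorname{dist}(\kappa,\mathbb R\lambda)\le N^{-1/(m-1)}$. For $\delta=b'/N$ we have $\sigma\delta N^{-2/(m-1)}=b'$. So (7) holds if $b'$ is a small enough constant. □

Theorems 2 and 4(i) together show that roundness is exactly the condition for asymptotic convexity of all models for almost all admissible costs.

### 6.2 Multistage models

With three stages, convergence can be slower. The last stage can create a valley with a cost-dependent direction, which all integer variables of the preceding stage must follow.

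**Theorem 5.** *For every $n\ge1$, there is a three-stage model satisfying Assumption 1, with Euclidean balls as uncertainty sets and with $m_2=2$, $n_2=n$ and $n_3=0$, that has the following property. For almost every $c$ in some non-empty open set of positive cost vectors, there is $b>0$ such that*

$$\operatorname{nc}(Q_2)\ge b\,\sigma^{-1/(2n-1)}\qquad\text{for all large }\sigma_2=\sigma_3=\sigma.$$

*Proof.* *Step 1: the model.* Stage 2 has $T_2=-I$, integer variables $y_1,\dots,y_n$, and continuous variables $y_0,y_0',w,w'$. Its constraints are $y_0-y_0'=s_1$ and $w-w'=s_2$. Stage 3 has continuous variables $z^+,z^-\in\mathbb R_+^{n+1}$ with costs $q^+,q^-$, and constraints $z^+-z^-=\omega-y$, where $y=(y_0,\dots,y_n)$. The set $U_3$ is the unit ball, and $U_2$ is the disc of radius $\rho/2$, with $\rho$ chosen below.

We take positive costs close to the following reference values. Each $q_i^+$ is $1$ and each $q_i^-$ is $0$. The cost $\bar c_i$ of $y_i$ is $1/(2n)$ for $i\ge1$. The four continuous stage-2 variables have cost $2$.

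For $S\subseteq\{0,\dots,n\}$, let $\lambda_S$ equal $q^+$ on $S$ and $-q^-$ elsewhere. Then $Q_3(y)=\max_S\{\sigma|\lambda_S|-\lambda_S^\top y\}$. Put $d_i:=q_i^++q_i^-$ and $\beta_i:=\sigma|\lambda_{\{i\}}|$. Keeping only the singletons gives

$$Q_3(y)\ge(q^-)^\top y+\max_{0\le i\le n}\{\beta_i-d_iy_i\}.\tag{8}$$

At the reference costs, and with all $y_i=\sigma/2$, the term for $S$ equals $\sigma(\sqrt{\#S}-\#S/2)$. This is largest exactly for singletons. Hence there is $\rho\in(0,1/4)$ such that (8) is an equality whenever all $|y_i/\sigma-1/2|\le2\rho$ and the costs are close to the reference.

*Step 2: the value function.* Let $|s_1/\sigma-1/2|\le\rho$ and $s_2>0$. Then $y_0'=w'=0$ is optimal. For $i\ge1$, put $\theta_i:=d_0/d_i$ and $\varphi_i:=(\beta_i-\beta_0)/d_i$. Substitute $(y_1,\dots,y_n)=\theta s_1+\varphi+e$, and use the right-hand side of (8) for $Q_3$. The objective becomes an affine function of $s$ plus

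$$g(e):=\max_{0\le i\le n}f_i(e),\qquad f_0(e):=\sum_{i\ge1}(\bar c_i+q_i^-)e_i,\qquad f_i(e):=f_0(e)-d_ie_i.$$

The forms $f_0,\dots,f_n$ have rank $n$, and a convex combination of them with positive weights vanishes. The weight of $f_i$ is $(\bar c_i+q_i^-)/d_i$ for $i\ge1$, and the weight of $f_0$ is close to $1/2$. Thus $g$ is the gauge of a simplex with the origin in its interior.

The function $\Psi(\xi):=\min_{p\in\mathbb Z^n}g(p-\xi)$ is Lipschitz and $\mathbb Z^n$-periodic, and the minimum is attained at bounded distance from $\xi$. For costs close enough to the reference, all components of $(\theta s_1+\varphi)/\sigma$ are within $3\rho/2$ of $1/2$. For large $\sigma$, the minimizer for $\xi=\theta s_1+\varphi$ is then non-negative and lies where (8) is tight. Therefore

$$v_2(s)=\lambda^\top s+\text{const}+\Psi(\theta s_1+\varphi),$$

where $\lambda\ne0$ does not depend on $\sigma$. For $|x_1/\sigma-1/2|\le\rho/2$ and $x_2=\sigma$, it follows that $Q_2(x)$ is an affine function of $x_1$ plus $G(\theta x_1+\varphi)$, where

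$$G(\xi):=\sup_{\omega\in\sigma U_2}\{\Psi(\xi+\theta\omega_1)-(\sigma H_2(\lambda)-\lambda^\top\omega)\}.$$

The function $G$ is periodic, has the same Lipschitz bound as $\Psi$, and has maximum $\Psi^*:=\max\Psi$.

*Step 3: the maxima of $\Psi$ are sharp.* We use the facet argument from Lovász's theorem on maximal lattice-free sets; see [1]. Let $Z$ be the set of maximizers of $\Psi$, and let $\xi\in Z$. The open simplex $\xi+\{g<\Psi^*\}$ contains no integer point.

Each of its facets has an integer point in its relative interior. Otherwise, that facet could be moved slightly outward. This would give a translate of $\{g<\Psi'\}$ with $\Psi'>\Psi^*$ and no integer points, contradicting the definition of $\Psi^*$.

Evaluating $g$ at these $n+1$ integer points gives, for $\xi'$ near $\xi$ and some $b_0>0$,

$$\Psi(\xi')\le\Psi^*+\min_if_i(\xi-\xi')\le\Psi^*-b_0|\xi-\xi'|.$$

Thus $Z$ is finite modulo $\mathbb Z^n$. By compactness, after decreasing $b_0$, we have $\Psi\le\Psi^*-b_0\operatorname{dist}(\cdot,Z)$ everywhere.

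*Step 4: $G$ oscillates.* Let $0<\delta\le1\le\sigma$. If $G(\xi)>\Psi^*-\delta$, then some $\omega\in\mathcal C_\lambda(\sigma,\delta)$ satisfies $\operatorname{dist}(\xi+\theta\omega_1,Z)<\delta/b_0$. This cap has diameter $O(\sqrt{\sigma\delta})$. Modulo $\mathbb Z^n$, all such $\xi$ therefore lie in a fixed number of tubes of radius $\delta/b_0$ and length $O(\sqrt{\sigma\delta})$.

The total volume of these tubes is $O(\delta^{n-1}\sqrt{\sigma\delta})$. This is less than $1$ for $\delta:=b'\sigma^{-1/(2n-1)}$ with a small constant $b'$. Hence $\min G\le\Psi^*-\delta$.

*Step 5: the oscillation appears in $Q_2$.* For almost every $c$, the $\theta_i$ are linearly independent over $\mathbb Q$. By Lemma 5(c), $|\kappa^\top\theta|$ is at least a constant times $|\kappa|^{-(n-1/2)}$ for all non-zero $\kappa\in\mathbb Z^n$.

Split the range of $x_1$ into three consecutive intervals of length $\rho\sigma/3$. Lemma 6 applies to each interval, with $M=\theta$, $V=\mathbb R^n$, and a tolerance equal to a large constant times $\sigma^{-1/(n-1/2)}$. This tolerance is $O(\delta^2)$. On each interval, $\theta x_1+\varphi$ thus comes within $O(\delta^2)$ of every point modulo $\mathbb Z^n$.

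Choose points in the outer intervals where $G\le\Psi^*-\delta+O(\delta^2)$, and a point in the middle interval where $G\ge\Psi^*-O(\delta^2)$. Comparing a convex function with $Q_2$ at these three points gives $\operatorname{nc}(Q_2)\ge\delta/2-O(\delta^2)$. □

## 7 Conclusion

Asymptotic convexity does not require averaging. For round uncertainty sets and almost all admissible costs, the adversary nearly attains the supremum of the integer remainder from every state. The worst-case cost-to-go functions then approach convex polyhedral functions with a fixed finite set of slopes. In contrast to the stochastic case, the effect depends on the arithmetic of the costs, and it can fail for polyhedral uncertainty sets however large they are.

Our results are structural. We have not bounded the constants in terms of the input size, and we give no efficient method for computing the shifts $\gamma_k$. The almost-everywhere statements also leave aside models in which some costs, such as those of slack variables, are fixed at zero. Theorem 1 covers a stage of such a model only when Assumption 3 holds. Treating dual degenerate models, and using the approximation within robust dual dynamic programming, are natural next steps.

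## Appendix A.1. A quantitative Kronecker lemma

We use Khinchine's flatness theorem; see [9]. It states that for every $n$ there is $\Phi_n\ge1$ with the following property. Let $\Lambda$ be a full-rank lattice in a Euclidean space of dimension at most $n$. If a convex body $P$ satisfies $\operatorname{wd}(P,\kappa)\ge\Phi_n$ for every non-zero $\kappa$ in the dual lattice $\Lambda^*$, then $P$ contains a point of $\Lambda$.

**Lemma 6.** *Let $M\in\mathbb R^{n\times m}$, and let $V$ be the smallest rational subspace containing its range. There is $C_0\ge1$ with the following property. Let $D\subset\mathbb R^m$ be non-empty, compact and convex, and let $\delta>0$ satisfy*

$$\delta|\kappa|+\operatorname{wd}(D,M^\top\kappa)\ge\Phi_n\quad\text{for all }\kappa\in\mathbb Z^n\text{ with }M^\top\kappa\ne0.$$

*Then for every $\xi\in V$, there are $d\in D$ and $p\in\mathbb Z^n\cap V$ with $|p-Md-\xi|\le C_0\delta$.*

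*Proof.* The case $V=\{0\}$ is trivial. Otherwise, $\Lambda:=\mathbb Z^n\cap V$ has full rank in $V$ and is a direct summand of $\mathbb Z^n$. Each $\kappa'\in\Lambda^*$ thus extends to some $\kappa\in\mathbb Z^n$ that defines the same linear function on $V$. Choosing the extension linearly in $\kappa'$ gives $|\kappa|\le C_0|\kappa'|$.

If $\kappa'\ne0$, then $M^\top\kappa\ne0$. Otherwise, $V\cap\kappa^\perp$ would be a smaller rational subspace containing the range of $M$. The body $P:=\xi+MD+\{e\in V:|e|\le C_0\delta\}$ therefore satisfies

$$\operatorname{wd}(P,\kappa')=\operatorname{wd}(D,M^\top\kappa)+2C_0\delta|\kappa'|\ge\Phi_n.$$

By the flatness theorem, $P$ contains a point of $\Lambda$. □

## Appendix A.2. Proof of Lemma 5

There are countably many tuples of rational functions with rational coefficients, and it suffices to consider rational $\eta$. We may therefore treat one tuple and one $\eta$ at a time.

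(a) A non-zero polynomial vanishes only on a null set.

(b) Put $c':=(c_{t+1},\dots,c_T)$, and regard $Y$, $\lambda^0$ and $a$ as rational functions of $c'$. After clearing denominators, $a(\cdot)$ is a non-zero polynomial map with rational coefficients.

By roundness and Remark 1, for almost every $\lambda$ the subspace $S(\lambda)$ contains no non-zero rational vector. For such $\lambda$, the condition $a(c')\in S(\lambda)$ fails at any rational $c'$ with $a(c')\ne0$. It is thus a non-trivial system of polynomial equations in $c'$, and it holds only on a null set.

The set $\{(\lambda,c'):a(c')\in S(\lambda)\}$ is a countable union of closed sets. By Fubini's theorem, for almost every $c'$ the set $\{\lambda:a(c')\in S(\lambda)\}$ is null. By Remark 1, the lines parallel to $a(c')$ on which $H_t$ is not strictly convex then cover a null set. The preimage of that set under the surjective affine map $c_t\mapsto Y^\top c_t+\lambda^0$ is null. All sets involved are Borel, so a second application of Fubini's theorem proves (b).

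(c) We use the theorem of Kleinbock and Margulis [11, Theorem A] in the following form. Let $f_1,\dots,f_r$ be real analytic on a connected open set, with $1,f_1,\dots,f_r$ linearly independent over $\mathbb R$. Then at almost every point, for every $\eta>0$, only finitely many $\kappa'\in\mathbb Z^r$ admit an integer $\kappa_0'$ with

$$\Big|\kappa_0'+\sum_i\kappa_i'f_i\Big|\le|\kappa'|^{-r-\eta}.$$

Regard $\theta_1,\dots,\theta_n$ as rational functions of $c$, not all zero. Choose a basis $g_0,\dots,g_r$ of their $\mathbb Q$-span, with $r\le n-1$, such that each $\theta_i$ is an integer combination of the basis. The $g_i$ have rational coefficients, so they are also linearly independent over $\mathbb R$ on every open set. We have

$$\kappa^\top\theta=g_0\Big(\kappa_0'+\sum_{i=1}^r\kappa_i'\,g_i/g_0\Big),$$

with integers $\kappa'_i=O(|\kappa|)$. If $r=0$, the claim is immediate. Otherwise, apply the theorem to $f_i=g_i/g_0$ on each connected component of the set where all $g_i$ are defined and $g_0\ne0$. The finitely many exceptions are absorbed into $b$.

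(d) Roundness implies $m\ge2$. The unit vectors $\lambda$ with $\operatorname{dist}(a,\mathbb R\lambda)\le|a|^{-1/(m-1)-\eta}$ form a set of spherical measure $O(|a|^{-m-\eta(m-1)})$. These measures are summable over the non-zero $a\in\mathbb Z^m$. By the Borel–Cantelli lemma, the bound holds for almost every $\lambda$. It transfers to $c_T$ because $c_T\mapsto Y^\top c_T$ is surjective. □

## References

[1] Averkov, G.: A proof of Lovász's theorem on maximal lattice-free sets. Beiträge zur Algebra und Geometrie 54(1), 105–109 (2013)

[2] Bárány, I., Larman, D.G.: The convex hull of the integer points in a large ball. Mathematische Annalen 312, 167–181 (1998)

[3] Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Mathematical Programming 99, 351–376 (2004)

[4] Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Mathematical Programming 34(3), 251–264 (1986)

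[5] Eisenbrand, F., Rothvoss, T.: A parameterized linear formulation of the integer hull. arXiv:2501.02347 (2025)

[6] Georghiou, A., Tsoukalas, A., Wiesemann, W.: Robust dual dynamic programming. Operations Research 67(3), 813–830 (2019)

[7] Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra and its Applications 2(4), 451–558 (1969)

[8] Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: K-adaptability in two-stage robust binary programming. Operations Research 63(4), 877–891 (2015)

[9] Kannan, R., Lovász, L.: Covering minima and lattice-point-free convex bodies. Annals of Mathematics 128, 577–602 (1988)

[10] Klein Haneveld, W.K., Stougie, L., van der Vlerk, M.H.: Simple integer recourse models: convexity and convex approximations. Mathematical Programming 108(2), 435–473 (2006)

[11] Kleinbock, D.Y., Margulis, G.A.: Flows on homogeneous spaces and Diophantine approximation on manifolds. Annals of Mathematics 148, 339–360 (1998)

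[12] Ligthart, K.: Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330 (2026)

[13] Lin, J., Romeijnders, W., van Beesten, E.R.: Asymptotic convexity in multistage stochastic mixed-integer programs. Preprint

[14] Postek, K., Romeijnders, W., Wiesemann, W.: Multi-stage robust mixed-integer programming. Optimization Online (2023)

[15] Qu, J., Yan, Y., Kuo, Y.-H.: Lattice-cut decomposition for multistage stochastic integer programs. arXiv:2611.40531 (2026)

[16] Romeijnders, W., Schultz, R., van der Vlerk, M.H., Klein Haneveld, W.K.: A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. SIAM Journal on Optimization 26(1), 426–447 (2016)

[17] van Beesten, E.R., Romeijnders, W.: Convex approximations for two-stage mixed-integer mean-risk recourse models with conditional value-at-risk. Mathematical Programming 181(2), 473–507 (2020)

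[18] van Beesten, E.R., Romeijnders, W., Morton, D.P.: Pragmatic distributionally robust optimization for simple integer recourse models. arXiv:2206.13250 (2022)

[19] Wolsey, L.A.: The b-hull of an integer program. Discrete Applied Mathematics 3(3), 193–201 (1981)

[20] Zhang, Y., Li, Z., Han, E.: Distributionally robust optimization with integer recourse: convex reformulations and critical recourse decisions. Optimization Online (2025)
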